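# Optimal equilibrium selection in games that are monotone under unknown weights

Claude

*Autonomous unpublished manuscript*

**Abstract**—Equilibrium seeking algorithms often converge in a weighted norm, where the weight of each agent depends on its step size and on the unit of its cost. We show that the hybrid steepest descent method then selects an equilibrium biased by these weights, and may even cycle. We ask what unbiased selection costs when the weights are unknown. For $N$ agents and a separable convex selection function, the answer is $\Theta(N)$ runs of the method. A randomized algorithm needs at most $5N-3$ runs, in every dimension and at every accuracy, while more than $(N-2)/4$ are necessary at a constant accuracy. This price is paid only once: when the weights have a bounded ratio, $K$ successive problems can be solved with $N+K$ runs, up to logarithmic factors.

**Index Terms**—Nash equilibrium selection, weighted monotone games, fixed-point methods, oracle complexity

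## I. Introduction

*Motivation:* Benenati, Ananduta and Grammatico [1] minimize a convex function $\phi$ over the variational generalized Nash equilibria (v-GNEs) of a monotone game. They describe the equilibria as the fixed points of a forward-backward-forward (FBF) operator, and follow each evaluation of it with a small gradient step on $\phi$. This is the hybrid steepest descent method (HSDM) [2].

Their operator lets each agent choose its own step size. It is therefore quasi-nonexpansive in a norm that gives agent $i$ a weight $\psi_i$, whereas the gradient step is Euclidean. This mismatch changes the outcome: for $\phi=\sum_i\phi_i$, the method minimizes $\sum_i\psi_i\phi_i$. In particular, [1, Thm. 1] fails as stated when the step sizes differ (Section V).

An agent that knows its weight can remove the bias by dividing its gradient step by $\psi_i$. However, the weights need not be known to anyone. Rescaling the costs preserves the Nash equilibria but can destroy monotonicity. Following Rosen [3], it is thus natural to assume only that *some* rescaling makes the game monotone. The agents can then reach an equilibrium without knowing the scale factors, which become the weights $\psi_i$.

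*Selection under unknown weights:* Can the agents also reach the best equilibrium, and at what cost? To our knowledge, this question has not been studied. Tikhonov and extragradient selection methods [4]–[6] require monotonicity in the given units. A similar bias arises in optimization over directed graphs, where it is removed by estimating a Perron vector [7]. In our setting the weights need not be identifiable at all: the projection onto a product set, for instance, does not depend on them.

Generic remedies are expensive. A grid over the weights has size exponential in $N$. Membership-oracle methods [8] need an interior point, which equilibrium sets typically lack. Moreover, optimization from membership queries or function values takes a nearly quadratic number of queries in the dimension [9]–[11].

*Contributions:* We first find the sharp condition on the mismatch under which the HSDM still converges, to a biased limit (Proposition 1). We then show that $5N-3$ runs of the HSDM select an optimal equilibrium for every quasi-shrinking operator (Theorem 1). The coordinator sees one scalar per agent, and the dimension enters no bound. We extend the method to time-varying games and nonseparable selection functions, with an additive dependence on $N$ (Theorem 2 and Corollary 1). Finally, we prove that order $N$ runs are necessary, even for a quadratic aggregative game (Theorem 3).

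The main step is an alternative (Lemma 3): either the outcomes preferred by different groups of agents can be achieved simultaneously, or their conflict reveals a ratio of weights. We borrow ideal points and max-scalarization from multiobjective optimization [12], log-sum-exp smoothing from [13], finite differences at a random point from [8], and sampling at geometric densities from [14].

*Paper organization:* Section II studies the HSDM under a mismatched norm. Section III gives the selection algorithm, and Section IV its online version. Section V presents an example and the lower bound. The proofs are in the appendices.

## II. Mathematical preliminaries

*Notation:* We write $\|\cdot\|$ and $\operatorname{dist}$ for the Euclidean norm and distance, and $\mathbb B$ for the closed unit ball. A subscript $\Psi\succ0$ refers to the inner product $\langle x,\Psi y\rangle$. The indicator vector of an index set $A$ is $\mathbf 1_A$, and $\operatorname{col}$ stacks vectors.

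*Operator theoretic definitions:* Let $\mathcal T$ have a nonempty fixed-point set $S$. It is *$\Psi$-quasi-nonexpansive* if $\|\mathcal T(\omega)-s\|_\Psi\le\|\omega-s\|_\Psi$ for all $\omega$ and all $s\in S$. In that case $S$ is closed and convex. It is also *quasi-shrinking* on a set $B$ if there is a function $D$ with $0<D(r)\le r$ for $r>0$ such that

$$\operatorname{dist}_\Psi(\mathcal T(\omega),S)\le \operatorname{dist}_\Psi(\omega,S)-D(r) \tag{1}$$

whenever $\omega\in B$ and $\operatorname{dist}_\Psi(\omega,S)\ge r$. Thus $D$ is a lower bound on the shrinkage function of [1].

The HSDM is the iteration

$$\omega^{(k+1)}=\mathcal T(\omega^{(k)})-\beta^{(k)}\nabla\phi(\mathcal T(\omega^{(k)})). \tag{2}$$

**Proposition 1.** *Let the steps $\beta^{(k)}>0$ be square summable but not summable. Let $I\preceq\Psi\preceq\kappa I$, and let $\mathcal T$ be $\Psi$-quasi-nonexpansive and quasi-shrinking on every ball. Let $\phi$ be $\sigma$-strongly convex with an $L$-Lipschitz gradient, and set $q=L/\sigma$.*

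*(i) If $(\sqrt\kappa-1)(\sqrt q-1)<2$, then (2) converges to the unique $\omega^\circ\in S$ such that $\langle\Psi\nabla\phi(\omega^\circ),\omega-\omega^\circ\rangle\ge0$ for all $\omega\in S$.*

*(ii) If $(\sqrt\kappa-1)(\sqrt q-1)>2$, there are such data, with $\Psi=\operatorname{diag}(I_2,\kappa I_2)$, and an initial point for which the cluster points of (2) form a circle.*

*Proof.* See Appendix I.

The threshold is the classical one for the symmetrized product of two positive definite matrices to be positive definite [15].

## III. Optimal selection under unknown weights

### A. Selection problem

Let $\omega=\operatorname{col}(x,z)$. Here $x=\operatorname{col}(x_1,\dots,x_N)$ collects the decisions, of arbitrary dimensions, and $z$ collects any auxiliary variables. The equilibrium set $X^\star$ consists of the $x$-parts of the points of $S$.

**Assumption 1.** There is an unknown matrix
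$$\Psi=\operatorname{diag}(\psi_1I,\dots,\psi_NI,\Psi_0),\qquad I\preceq\Psi\preceq\kappa I,$$
such that $\mathcal T$ is $\Psi$-quasi-nonexpansive and satisfies (1) on $5\sqrt\kappa\,\mathbb B$. The bounds $\kappa$ and $D$ are known. Every point of $X^\star$ is the $x$-part of a point of $S\cap\mathbb B$.

The last condition fixes the length scale and makes $X^\star$ compact.

**Example 1.** The FBF operator of a monotone generalized game, with sufficiently small step sizes $\rho_i$, is quasi-nonexpansive and quasi-shrinking in a norm of this form, with $\psi_i\propto1/\rho_i$ [1, proof of Lem. 3].

Now take a game with costs $J_i$, no shared constraints and a Lipschitz pseudogradient, and suppose that the costs $\psi_iJ_i$ define a monotone game. Its FBF operator with a small common step $\rho$ equals that of the rescaled game with steps $\rho/\psi_i$. It thus has the same properties, and evaluating it requires no knowledge of $\psi$.

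**Assumption 2.** The selection function is $\phi(x)=\sum_i\phi_i(x_i)$, where each $\phi_i$ is convex, differentiable and $1$-Lipschitz, with $\phi_i(0)=0$.

Separability is removed in Section IV. We write $\phi_C(x)=\sum_{i\in C}\phi_i(x_i)$, and let $x^\star$ minimize $\phi$ over $X^\star$.

**Definition 1.** A point $x$ is an *$\varepsilon$-solution* if $\operatorname{dist}(x,X^\star)\le\varepsilon$ and $\phi(x)\le\phi(x^\star)+\varepsilon$.

For an accuracy $\varepsilon\in(0,1)$ and a failure probability $\delta\in(0,1)$, we fix

$$H=\frac{100N^2\kappa}{\varepsilon\delta},\quad \theta=H^{-3},\quad h=H^{-12},\quad \mu=H^{-21},\quad \eta=H^{-38}. \tag{3}$$

### B. Runs of the hybrid steepest descent method

Set $\xi=\eta/(3\kappa)$ and $\beta=D(\xi)/\sqrt\kappa$. A *run* starts at $0$ and applies $\mathcal T$ a total of $\lceil1/\beta\rceil$ times. It then performs $\lceil1/(\beta\xi)\rceil$ iterations of

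$$y^{(k)}=\mathcal T(\omega^{(k)}),\qquad \omega^{(k+1)}=y^{(k)}-\beta G(y^{(k)}), \tag{4}$$

where $G=\operatorname{col}(p_1\nabla\phi_1,\dots,p_N\nabla\phi_N,0)$. It returns the $x$-part of the average of the $y^{(k)}$.

The gains $p$ form a probability vector, and we associate with them the unknown probability vector

$$a_i=\frac{\psi_ip_i}{\sum_j\psi_jp_j}. \tag{5}$$

We use two kinds of runs, each with an *effective objective* $f$.

- A *weighted run* on a set $A$ of agents, with weights $w_i>0$, uses $p_i=w_i/\sum_{j\in A}w_j$ on $A$ and $p_i=0$ elsewhere. Its effective objective is $f=\sum_ia_i\phi_i$.
- A *target run* at $t\in\mathbb R^N$ uses gains $p_i(x)\propto e^{(\phi_i(x_i)-t_i)/\mu}$, which a coordinator normalizes. Its effective objective is
$$f_t(x)=\mu\ln\sum_i\psi_i\,e^{(\phi_i(x_i)-t_i)/\mu}. \tag{6}$$
If it returns $x$, we record $\hat V(t)=\max_i(\phi_i(x_i)-t_i)$.

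Both are instances of (2) with a constant step, and neither uses $\psi$.

**Lemma 1.** *Under Assumptions 1 and 2, a run evaluates $\mathcal T$ at most $4\sqrt\kappa/(\xi D(\xi))$ times. Its output $x$ satisfies $\operatorname{dist}(x,X^\star)\le\eta$ and $f(x)\le\min_{X^\star}f+\eta$.*

*Proof.* See Appendix II-A.

### C. Selection algorithm

The coordinator maintains a partition $\mathcal P$ of the agents into *clusters*, together with weights $w$ that nearly cancel $\psi$ inside each cluster.

**Definition 2.** The pair $(\mathcal P,w)$ is *calibrated* if every $C\in\mathcal P$ satisfies $\max_{i\in C}w_i=1$ and
$$\left|\ln\frac{\psi_iw_i}{\psi_jw_j}\right|\le(|C|-1)H^{-4}\qquad\text{for all } i,j\in C.$$
We then set $\lambda_C=\psi_i\in[1,\kappa]$ for one $i\in C$ with $w_i=1$.

The partition into singletons, with $w=\mathbf 1$, is calibrated.

**Lemma 2.** *Let $(\mathcal P,w)$ be calibrated and let $A$ be a nonempty union of clusters. The output $x$ of the weighted run on $A$ satisfies*
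$$\sum_{C\subseteq A}\lambda_C\big(\phi_C(x)-\phi_C(y)\big)\le\theta\qquad\text{for all }y\in X^\star. \tag{7}$$

*Proof.* See Appendix II-B.

Target runs allow us to compare different clusters. The optimal value of (6) is nearly independent of $\psi$, so its slopes in $t$ can be measured. Up to sign and a small error, these slopes are the numbers $a_i$. Since the gains $p_i$ are observed, (5) gives the ratio of the weights of any two agents whose slopes are not too small. Algorithm 1 finds two such agents in different clusters whenever the clusters are in conflict.

---

**Algorithm 1** Combine or merge

**Input.** A pair $(\mathcal P,w)$, and a point $y^C$ for each $C\in\mathcal P$.

1. Set $\bar u_i=\phi_i(y^C_i)$ for $i\in C$. Draw each $t_i$ independently and uniformly from $[\bar u_i+\theta,\bar u_i+2\theta]$.
2. Perform the target run at $t$, with output $x$. If $\hat V(t)\le\theta$, return $x$.
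3. Set $p=p(x)$. Let $i$ maximize $p_i$, and let $j$ maximize $p_j$ outside the cluster of $i$.
4. For $l\in\{i,j\}$, perform the target run at $t+h\mathbf 1_{\{l\}}$ and set
$$\hat a_l=\big(\hat V(t)-\hat V(t+h\mathbf 1_{\{l\}})\big)/h.$$
Abort unless both numbers are positive.
5. Rescale $w$ on the cluster of $j$ so that $w_i/w_j=(p_i/\hat a_i)/(p_j/\hat a_j)$. Merge the two clusters, and rescale $w$ on their union to have maximum $1$.

---

**Lemma 3.** *Let $(\mathcal P,w)$ be calibrated, and let $\operatorname{dist}(y^C,X^\star)\le\eta$ for all $C$.*

*(i) If Algorithm 1 returns $x$, then $\operatorname{dist}(x,X^\star)\le\eta$ and $\phi_i(x_i)\le\bar u_i+3\theta$ for all $i$.*

*(ii) Otherwise $\mathcal P$ has at least two clusters, so Step 3 is well defined.*

*(iii) The probability that it aborts or produces an uncalibrated pair is at most $\delta/(2N)$.*

*Proof.* See Appendix II-C.

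To select an equilibrium, we let every cluster propose the one it prefers.

---

**Algorithm 2** Optimal selection under unknown weights

**Initialization.** Let $\mathcal P$ consist of singletons and set $w=\mathbf 1$. For each $C$, obtain $y^C$ from the weighted run on $C$.

**Iteration.**

1. Call Algorithm 1. If it returns a point, output that point and stop.
2. For the newly merged cluster $C$, obtain $y^C$ from the weighted run on $C$.

---

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 2 performs at most $5N-3$ runs and outputs an $\varepsilon$-solution with probability at least $1-\delta$.*

*Proof.* See Appendix II-D.

**Remark 1.** The total number of evaluations of $\mathcal T$ is at most $20N\sqrt\kappa/(\xi D(\xi))$. Given $D$, this bound does not depend on the dimensions of $x$ and $z$. It is polynomial in $N$, $\kappa$, $1/\varepsilon$ and $1/\delta$ when $D$ is bounded below by a fixed power near $0$. We have not optimized the exponents in (3), and we do not propose them as a practical tuning.

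## IV. Online tracking and nonseparable selection

Suppose that problems $(\mathcal T_k,\phi^k)$, $k=1,\dots,K$, arrive one at a time and share the weights $\psi$. Each problem may depend on the previous outputs, and we impose no bound on their variation.

Repeating Algorithm 2 could take order $NK$ runs, even if the clusters were kept, since many clusters may never merge. Algorithm 3 avoids this by testing a candidate against random coalitions. Set
$$\Lambda=1+\lfloor\log_2N\rfloor,\qquad M=\left\lceil16\kappa\Lambda^2\ln\frac{2(N+K)}{\delta}\right\rceil.$$

---

**Algorithm 3** Optimal tracking under unknown weights

**Initialization.** Let $\mathcal P$ consist of singletons and set $w=\mathbf 1$.

**Iteration at time $k$.**

1. Obtain $x$ from the weighted run on all agents.
2. Repeat $M$ times:
   - Draw $\ell$ uniformly from $\{0,\dots,\Lambda-1\}$. Form $A$ by including each cluster independently with probability $2^{-\ell}/(4\kappa\Lambda)$. Skip this trial if $A$ is empty.
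   - Obtain $y$ from the weighted run on $A$.
   - If some cluster $C$ has $\phi_C(y)\le\phi_C(x)-H^{-2}$, call Algorithm 1 with the point $y$ for $C$ and the point $x$ for every other cluster. Abort if it returns a point, and otherwise go to Step 1.
3. Output $x$, and keep $(\mathcal P,w)$ for the next time step.

---

**Theorem 2.** *Let every problem satisfy Assumptions 1 and 2 with the same $\psi$ and $\kappa$. Algorithm 3 performs at most $(N+K)(M+4)$ runs in total. With probability at least $1-\delta$, all of its $K$ outputs are $\varepsilon$-solutions.*

*Proof.* See Appendix III-A.

Linear functions are separable, so Algorithm 3 can supply the steps of the Frank–Wolfe method. This avoids the cycles of Proposition 1(ii).

**Corollary 1.** *Let Assumption 1 hold. Let $\phi(x)$ be convex, not necessarily separable, with an $L$-Lipschitz gradient, $L>0$, and $\|\nabla\phi\|\le1$ on $2\mathbb B$. Set $K=\lceil64L/\varepsilon\rceil$. With probability at least $1-\delta$, an $\varepsilon$-solution is found in*
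$$O\!\left(\kappa\,(N+K)\log^2(2N)\,\log\frac{2(N+K)}{\delta}\right)$$
*runs.*

*Proof.* See Appendix III-B.

## V. Illustrative example and lower bound

Let $N\ge2$, $\psi\in[1,2]^N$ and $b=1/\sqrt N$. Consider the aggregative game

$$J_i(x)=\frac{\langle\psi,x\rangle^2}{16N\psi_i},\qquad x\in\mathcal X=[-b,b]^N. \tag{8}$$

Its pseudogradient is $F(x)=\langle\psi,x\rangle\mathbf 1/(8N)$. Its FBF operator with unit step is

$$\mathcal T(x)=\tilde x-F(\tilde x)+F(x),\qquad \tilde x=\operatorname{proj}_{\mathcal X}(x-F(x)). \tag{9}$$

The rescaled costs $\psi_iJ_i$ all equal one convex function, whose gradient is $1/2$-Lipschitz. Hence Example 1 applies, and $X^\star=\{x\in\mathcal X:\langle\psi,x\rangle=0\}$.

Take $\phi_i(s)=(s^2-bs)/4$ on $[-1,1]$, continued affinely outside. The optimal equilibrium is the Euclidean projection of $b\mathbf 1/2$ onto $X^\star$:

$$x^\star=\frac b2(\mathbf 1-\chi\psi),\qquad \chi=\frac{\langle\psi,\mathbf 1\rangle}{\|\psi\|^2}\in[1/2,1]. \tag{10}$$

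The maps $F$, $\nabla\phi$ and $\operatorname{proj}_{\mathcal X}$ all preserve the line $\mathbb R\mathbf 1$. A method that starts at $0$ and forms linear combinations of their outputs therefore stays on this line. This includes the HSDM and the usual Tikhonov and extragradient schemes. Yet $x^\star$ lies off the line unless all weights are equal. For $\psi=(1,2)$, it is $b(1/5,-1/10)$.

The same argument applies to [1, Alg. 1]. Use the monotone game with costs $\psi_iJ_i$, a constant inactive coupling constraint, and small step sizes proportional to $1/\psi_i$. The assumptions of [1, Thm. 1] hold, but the decisions stay on $\mathbb R\mathbf 1$ and do not approach $x^\star$.

For the lower bound we allow runs more powerful than ours. An *exact run* takes arbitrary convex functions $\varphi_i:\mathbb R\to\mathbb R$ and returns a minimizer of $\sum_i\psi_i\varphi_i(x_i)$ over $X^\star$, with ties broken by the oracle. Target runs correspond to $\varphi_i=e^{(\phi_i-t_i)/\mu}$. A *query* is either an exact run or an evaluation of $\mathcal T$.

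**Theorem 3.** *For each $N\ge2$, the games (8) satisfy Assumption 1 with $\kappa=2$ and a common $D$. There is an absolute constant $\varepsilon_0>0$ with the following property. Any randomized method that finds an $\varepsilon_0$-solution with probability at least $1/2$ for every $\psi\in[1,2]^N$ needs more than $(N-2)/4$ queries in the worst case.*

*Proof.* See Appendix IV.

By comparison, one weighted run suffices when $\psi$ is known.

## VI. Conclusion

The norm in which an equilibrium seeking algorithm converges determines which equilibrium the HSDM selects. When that norm has one unknown weight per agent, removing the bias takes $\Theta(N)$ runs, and the work can be reused as the game changes.

Our bounds match for runs. For individual evaluations of $\mathcal T$, a gap remains between Theorem 3 and Remark 1. Our algorithms also do not cover norms that couple the blocks, such as that of the preconditioned forward-backward operator in [1].

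## Appendix I. Proof of Proposition 1

For $c\ge1$, let $\vartheta_c=\arcsin\frac{c-1}{c+1}$, so that $\tan\vartheta_c=\frac{c-1}{2\sqrt c}$. Then
$$\vartheta_\kappa+\vartheta_q<\tfrac\pi2\iff(\kappa-1)(q-1)<4\sqrt{\kappa q}\iff(\sqrt\kappa-1)(\sqrt q-1)<2,$$
and the same holds with all three inequalities reversed.

(i) Let $u=\omega-\omega'\ne0$ and $v=\nabla\phi(\omega)-\nabla\phi(\omega')$. We have
$$\|\Psi u-\tfrac{\kappa+1}2u\|\le\tfrac{\kappa-1}2\|u\|,\qquad \|v-\tfrac{L+\sigma}2u\|\le\tfrac{L-\sigma}2\|u\|.$$
Thus $\Psi u$ and $v$ make angles of at most $\vartheta_\kappa$ and $\vartheta_q$ with $u$. It follows that $\langle\Psi u,v\rangle\ge\sigma\cos(\vartheta_\kappa+\vartheta_q)\|u\|^2$, so $\nabla\phi$ is strongly monotone in the $\Psi$-inner product.

We apply [2, Thm. 4] in that inner product. For an operator that is quasi-nonexpansive and quasi-shrinking on balls, a Lipschitz and strongly monotone field, and vanishing nonsummable steps, it states that the HSDM converges to the unique solution of the variational inequality over the fixed-point set. This is the claim.

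(ii) Identify $\mathbb R^4$ with $\mathbb C^2$, and let
$$E(\alpha)=\begin{pmatrix}1&\bar\alpha\\ \alpha&1+2|\alpha|^2\end{pmatrix}.$$
Its trace is $2(1+|\alpha|^2)$ and its determinant is $1+|\alpha|^2$. Hence it has condition number $c$ when $|\alpha|=\tan\vartheta_c$.

Choose $|\alpha|=\tan\vartheta_\kappa$ and $|\alpha'|=\tan\vartheta_q$. Since $|\alpha\alpha'|>1$, we can choose the phases so that $1+\bar\alpha\alpha'=\mathrm i\gamma$ with $\gamma>0$. Let $\Psi=E(\alpha)$ and $\phi(\omega)=\frac12\omega^*E(\alpha')\omega$. Let $\mathcal T$ be the $\Psi$-projection onto $\{(u,0):|u|\le1\}$, which satisfies (1) with $D(r)=r$.

We have $\mathcal T(\omega)=(\omega_1+\bar\alpha\omega_2,0)$ whenever this point lies in the disc. Writing $\mathcal T(\omega^{(k)})=(u_k,0)$, we obtain
$$u_{k+1}=(1-\mathrm i\gamma\beta^{(k)})\,u_k$$
as long as the right side has modulus at most $1$. For small $u_0\neq0$, square summability implies that $|u_k|$ increases to a limit in $(0,1)$. The increments of the argument vanish and have a divergent sum, so the cluster set is a circle. A unitary change of coordinates and a scaling of $\Psi$ give the stated form. ∎

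## Appendix II. Proofs of Section III

### A. Proof of Lemma 1

For both kinds of runs, $f$ is convex and $\nabla f=\operatorname{col}(a_i\nabla\phi_i)$. Regard $f$ as a function of $\omega$. Then $f$ is $1$-Lipschitz, $\|G\|\le1$, and
$$\Psi G=c\nabla f,\qquad c=\textstyle\sum_i\psi_ip_i\in[1,\kappa].$$
Let $s\in S\cap\mathbb B$ minimize $f$ over $S$.

The initial applications of $\mathcal T$ keep $\|\omega-s\|_\Psi\le\sqrt\kappa$. By (1), they end at a point $\omega^{(0)}$ with $\operatorname{dist}_\Psi(\omega^{(0)},S)\le\xi$.

Let $m=\lceil1/(\beta\xi)\rceil\le2/(\beta\xi)$. We show by induction that, for $k\le m$,
$$\operatorname{dist}_\Psi(\omega^{(k)},S)\le2\xi,\qquad \|\omega^{(k)}-s\|_\Psi^2\le\kappa+5\kappa\beta\xi k. \tag{11}$$

The second bound is at most $11\kappa$, so $\omega^{(k)}\in5\sqrt\kappa\,\mathbb B$ and (1) applies. The gradient step has $\Psi$-length at most $D(\xi)\le\xi$. If the distance to $S$ is at least $\xi$, it therefore does not increase. Otherwise, it stays below $2\xi$. This propagates the first bound.

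Since $\operatorname{dist}(y^{(k)},S)\le2\xi$, the number $e_k=f(y^{(k)})-f(s)+2\xi$ is nonnegative. Convexity and $\beta\le\xi$ give
$$\begin{aligned}\|\omega^{(k+1)}-s\|_\Psi^2&\le\|\omega^{(k)}-s\|_\Psi^2-2\beta c(y^{(k)})(e_k-2\xi)+\kappa\beta^2\\&\le\|\omega^{(k)}-s\|_\Psi^2-2\beta e_k+5\kappa\beta\xi.\end{aligned}$$
This propagates the second bound.

Summing the last inequality gives $\frac1m\sum_{k<m}e_k\le3\kappa\xi=\eta$. Both accuracy claims follow from the convexity of $f$ and of the distance to $S$. The number of evaluations is $\lceil1/\beta\rceil+m\le4/(\beta\xi)$. ∎

### B. Proof of Lemma 2

By Lemma 1,
$$\sum_{i\in A}\psi_iw_i\big(\phi_i(x_i)-\phi_i(y_i)\big)\le N\kappa\eta.$$
Calibration gives $|\psi_iw_i-\lambda_C|\le2N\kappa H^{-4}$ for $i\in C$. Moreover, $|\phi_i(x_i)-\phi_i(y_i)|\le3$. Hence the left side of (7) is at most $N\kappa\eta+6N^2\kappa H^{-4}\le\theta$. ∎

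### C. Proof of Lemma 3

Part (i) follows from Lemma 1 and from $\phi_i(x_i)\le t_i+\theta$.

*1) What a target run measures.* Let $V(t)=\min_{X^\star}f_t$. This function is convex, because (6) is jointly convex in $(x,t)$. For fixed $x$, the function $t\mapsto f_t(x)$ has gradient $-a(x)$, with $a$ as in (5), and its Hessian is at most $I/\mu$. Therefore
$$f_{t+\Delta}(x)\le f_t(x)-\langle a(x),\Delta\rangle+\|\Delta\|^2/(2\mu). \tag{12}$$
Applying (12) at an exact minimizer shows that $V$ is differentiable and that $a^\star(t):=-\nabla V(t)$ is a probability vector.

Now let $x$ be the output of the target run at $t$. By convexity, Lemma 1 and (12),
$$\begin{aligned}V(t)-\langle a^\star(t),\Delta\rangle&\le V(t+\Delta)\le f_{t+\Delta}(x)+\eta\\&\le V(t)+2\eta-\langle a(x),\Delta\rangle+\|\Delta\|^2/(2\mu).\end{aligned}$$
The choice $\Delta=\mu(a(x)-a^\star(t))$ yields
$$\|a(x)-a^\star(t)\|\le2\sqrt{\eta/\mu}\le H^{-8}. \tag{13}$$
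Also, $|f_t(x)-V(t)|\le\eta$ and $0\le f_t(x)-\hat V(t)\le\mu\ln(N\kappa)$. Hence
$$|\hat V(t)-V(t)|\le H^{-20}. \tag{14}$$

*2) A conflict involves two clusters.* Suppose that $\hat V(t)>\theta$. Let $C$ be the cluster of $i$, and let $y\in X^\star$ be within $\eta$ of $y^C$. Then $\phi_l(y_l)\le t_l$ for $l\in C$, while $\phi_l(y_l)\le1\le t_l+3$ for $l\notin C$. Consequently,
$$V(t+3\cdot\mathbf 1_{C^c})\le\mu\ln(N\kappa)\le H^{-20}.$$
By convexity and (14),
$$3\sum_{l\notin C}a_l^\star(t)\ge V(t)-V(t+3\cdot\mathbf 1_{C^c})\ge\theta-2H^{-20}\ge\tfrac34\theta.$$
In particular $C^c$ is nonempty, which proves (ii).

By (13), some $l\notin C$ has $a_l(x)\ge\theta/(5N)$. Since $p_i\ge p_j\ge p_l$, formula (5) gives
$$\min\{a_i(x),a_j(x)\}\ge\frac{\theta}{5N\kappa}\ge20H^{-4}. \tag{15}$$

*3) The finite differences are accurate.* For each $l$, the function $a^\star_l$ is nonincreasing in $t_l$ and takes values in $[0,1]$. Set $\zeta_l=a_l^\star(t)-a_l^\star(t+h\mathbf 1_{\{l\}})\ge0$. Integrating over $t_l$ gives $\mathbb E\zeta_l\le h/\theta=H^{-9}$.

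By Markov's inequality, all the $\zeta_l$ are at most $H^{-8}$, except with probability $N/H\le\delta/(2N)$. Assume this event, and that Step 3 is reached.

The quotient $(V(t)-V(t+h\mathbf 1_{\{l\}}))/h$ lies in $[a_l^\star(t)-\zeta_l,\,a^\star_l(t)]$. Thus (13) and (14) give, for $l\in\{i,j\}$,
$$|\hat a_l-a_l(x)|\le2H^{-20}/h+2H^{-8}=4H^{-8}.$$
By (15), the relative errors are at most $H^{-4}/5$, so the algorithm does not abort. After Step 5,
$$\left|\ln\frac{\psi_iw_i}{\psi_jw_j}\right|=\left|\ln\frac{a_i(x)/\hat a_i}{a_j(x)/\hat a_j}\right|\le H^{-4}.$$

The ratios inside the two old clusters $C$ and $C'$ are unchanged. Every logarithmic ratio in their union is therefore bounded by $((|C|-1)+1+(|C'|-1))H^{-4}$. The new pair is calibrated, which proves (iii). ∎

### D. Proof of Theorem 1

There are at most $N-1$ merges. The initialization takes $N$ runs, each iteration with a merge takes four, and the last iteration takes one. The total is at most $5N-3$.

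By Lemma 3, with probability at least $1-\delta$ no call aborts and every pair is calibrated. Lemma 2 with $A=C$ then gives $\phi_C(y^C)\le\phi_C(x^\star)+\theta$ for every cluster. By Lemma 3(i), the output is within $\eta$ of $X^\star$ and satisfies
$$\phi(x)\le\sum_C\phi_C(y^C)+3N\theta\le\phi(x^\star)+4N\theta\le\phi(x^\star)+\varepsilon.\qquad∎$$

## Appendix III. Proofs of Section IV

### A. Proof of Theorem 2

Every return to Step 1 follows a merge. Step 1 is thus executed fewer than $N+K$ times, and each execution accounts for at most $M+4$ runs.

We now fix a time step and a calibrated pair. All probabilities are conditional on the past.

*1) Algorithm 1 does not return a point.* Suppose that it does, and let $x'$ be the projection of that point onto $X^\star$. By Lemma 3(i), $\phi_i(x_i')\le\bar u_i+4\theta$ for all $i$. Hence
$$\sum_{C\in\mathcal P}\lambda_C\big(\phi_C(x)-\phi_C(x')\big)\ge H^{-2}-4N\kappa\theta>\theta,$$
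which contradicts Lemma 2.

*2) A suboptimal candidate is detected.* Suppose that $\phi(x)>\phi(x^\star)+\varepsilon$. Let $d_C=\phi_C(x)-\phi_C(x^\star)$, with positive and negative parts $d_C^\pm$, and let $Q=\sum_Cd_C^+$. Then $Q>\varepsilon$ and $\sum_Cd_C^-\le Q$.

Sort the $d_C^+$ as $d_{(1)}\ge d_{(2)}\ge\cdots$, padding with zeros. We have $Q\le\sum_{\ell<\Lambda}2^\ell d_{(2^\ell)}$. Hence, for some $\ell$, at least $2^\ell$ clusters satisfy
$$d_C\ge\tau:=\frac{Q}{2^\ell\Lambda}\ge\frac{\varepsilon}{N^2}.$$

Suppose that a trial draws this $\ell$. The set $A$ contains one of these clusters with probability at least $1-e^{-1/(4\kappa\Lambda)}\ge1/(8\kappa\Lambda)$. The variable $\sum_{C\subseteq A}\lambda_Cd_C^-$ is independent of this event and has mean at most $\tau/4$. It is therefore at most $\tau/2$ with probability at least $1/2$.

When both events occur, $\sum_{C\subseteq A}\lambda_Cd_C\ge\tau/2$. Applying Lemma 2 to the output $y$ gives
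$$\sum_{C\subseteq A}\lambda_C\big(\phi_C(x)-\phi_C(y)\big)\ge\tau/2-\theta\ge N\kappa H^{-2},$$
so some cluster triggers the call to Algorithm 1.

Each trial thus detects the candidate with probability at least $1/(16\kappa\Lambda^2)$. All $M$ trials miss it with probability at most $\delta/(2(N+K))$.

A union bound over the executions of Step 1, and over the at most $N$ calls covered by Lemma 3(iii), completes the proof. ∎

### B. Proof of Corollary 1

We use the standard analysis of the inexact Frank–Wolfe method [16]. Set $x^0=0$ and $\gamma_k=2/(k+2)$. Let $s^k$ be the output of Algorithm 3, at accuracy $\varepsilon/2$, for the linear function $\langle\nabla\phi(x^k),\cdot\rangle$, which satisfies Assumption 2. Set $x^{k+1}=(1-\gamma_k)x^k+\gamma_ks^k$.

On the event of Theorem 2, every $x^k$ with $k\ge1$ is within $\varepsilon/2$ of $X^\star$, and $\|s^k-x^k\|\le4$. Let $e_k=\phi(x^k)-\phi(x^\star)-\varepsilon/2$. Convexity gives $\langle\nabla\phi(x^k),s^k-x^k\rangle\le-e_k$, and smoothness then gives
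$$e_{k+1}\le(1-\gamma_k)e_k+8L\gamma_k^2.$$
By induction, $e_K\le32L/(K+2)\le\varepsilon/2$. ∎

## Appendix IV. Proof of Theorem 3

The set $X^\star$ depends continuously on $\psi$ in the Hausdorff distance. The decrease of $\operatorname{dist}_\Psi(\cdot,X^\star)$ under (9) is therefore jointly continuous in $(\psi,x)$, and it is positive off $X^\star$. Compactness gives a common $D$.

Draw $\psi$ uniformly from $[1,2]^N$. By averaging over its random seed, it suffices to show that a deterministic method with at most $(N-2)/4$ queries succeeds with probability less than $1/2$. We reveal $\langle\psi,\mathbf 1\rangle$ for free.

*1) A query reveals at most two scalars.* Call a scalar function $s(\psi)$ a *measurement* if there is a bounded vector function $v$ such that, for all $\psi$ and $\psi'$,
$$|s(\psi')-s(\psi)|\le|\langle\psi'-\psi,v(s(\psi))\rangle|\le2|s(\psi')-s(\psi)|. \tag{16}$$
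Linear functions are measurements. An evaluation of (9) is determined by two successive ones, $\langle\psi,x\rangle$ and $\langle\psi,\tilde x\rangle$.

Consider an exact run. For $\nu\in\mathbb R$, let $[l_i(\nu),r_i(\nu)]$ be the set of minimizers of $\varphi_i(u)-\nu u$ over $[-b,b]$. As $\nu$ increases, the segments from $l(\nu)$ to $r(\nu)$ form a continuous, coordinatewise nondecreasing curve from $-b\mathbf 1$ to $b\mathbf 1$. This curve does not depend on $\psi$. Parametrize it as $v(s)$, with $\langle\mathbf 1,v(s)\rangle=s$.

There is a unique $s=s(\psi)$ with $\langle\psi,v(s)\rangle=0$. For some $\nu$, the point $v(s)$ minimizes $\sum_i\psi_i(\varphi_i(x_i)-\nu x_i)$ over $\mathcal X$. It is thus a valid answer, and we let the oracle return it. With $s'=s(\psi')$, we have
$$\langle\psi'-\psi,v(s)\rangle=\langle\psi',v(s)-v(s')\rangle.$$
The entries of $v(s)-v(s')$ have one sign and sum to $s-s'$, which proves (16).

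The transcript is therefore determined by at most $N/2$ adaptive measurements.

*2) The conditional law of $\psi$.* We claim that, after $m$ measurements, $\psi$ is almost surely distributed on an affine section $P$ of the cube with $\dim P\ge N-m$, and that its density on $P$ varies by a factor of at most $2^m$.

Assume this for $m$, and consider the next measurement $s$. By (16), it is Lipschitz and its level sets are affine sections. If it is constant on $P$, nothing changes.

Otherwise, (16) shows that the component $v_P(s)$ of $v(s)$ parallel to $P$ is nonzero for every value $s$ attained on $P$. It also shows that the gradient of $s$ along $P$, wherever it exists, has norm between $\|v_P(s)\|/2$ and $\|v_P(s)\|$. By the coarea formula, the conditional density on a level set is proportional to the previous density divided by this norm. This proves the claim for $m+1$.

*3) The weights cannot be estimated.* Vaaler's theorem [17] states that every $k$-dimensional central section of a cube of side $1$ has $k$-volume at least $1$.

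Our cube contains the box centered at $\psi$ with sides $\ell_i=2\min\{\psi_i-1,2-\psi_i\}\le1$. Scaling the coordinates by the $\ell_i$ multiplies $k$-volumes by at least $\prod_i\ell_i$. The final section therefore satisfies $\operatorname{vol}(P)\ge\prod_i\ell_i$. Each $\ell_i$ is uniform on $[0,1]$, so $\mathbb E\sum_i\ln(1/\ell_i)=N$. By Markov's inequality, $\operatorname{vol}(P)\ge e^{-4N}$ with probability at least $3/4$.

Let $\varrho=10^{-6}$. A ball of radius $\varrho\sqrt N$ and dimension $k\ge N/2$ has volume at most $(2\pi eN\varrho^2/k)^{k/2}\le(6\varrho)^{N/2}$. Hence any estimate computed from the transcript is within $\varrho\sqrt N$ of $\psi$ with probability at most
$$\tfrac14+2^{N/2}e^{4N}(6\varrho)^{N/2}=\tfrac14+(12e^8\varrho)^{N/2}<\tfrac12. \tag{17}$$

*4) A solution gives an estimate.* The function $\phi$ is $1/2$-strongly convex on $\mathcal X$ and $1$-Lipschitz within distance $1/2$ of $\mathcal X$. For $\varepsilon\le1/2$, an $\varepsilon$-solution thus satisfies $\|x-x^\star\|\le r:=\varepsilon+\sqrt{8\varepsilon}$.

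By (10), the vector $y^\star=\mathbf 1-2x^\star/b=\chi\psi$ has entries in $[1/2,2]$, and
$$\psi=\frac{\langle\psi,\mathbf 1\rangle}{\langle y^\star,\mathbf 1\rangle}\,y^\star.$$
Replacing $x^\star$ by $x$ changes $y^\star$ by at most $2r\sqrt N$. It changes the denominator, which is at least $N/2$, by at most $2rN$. For $r\le1/8$, this gives an estimate of $\psi$ with error at most an absolute constant times $r\sqrt N$.

For a sufficiently small absolute $\varepsilon_0$, that error is below $\varrho\sqrt N$. By (17), the method succeeds with probability less than $1/2$. ∎
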